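# Fully symmetric kernel quadrature for arbitrary measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of a kernel quadrature rule whose $n$ nodes form $J$ fully symmetric sets can be computed from $Jn$ kernel evaluations in $O(J^3+Jn)$ operations, provided that the kernel, the domain and the measure are all fully symmetric. In this article we remove the conditions on the domain and the measure, and we also compute the exact marginal likelihood. The cost remains $O(J^3+Jn)$ if the nodes have a bounded number of non-zero coordinates. On Clenshaw–Curtis and Gauss–Patterson sparse grids it falls to $J^{2+o(1)}$ kernel evaluations and $J^{o(1)}(J^\omega+n)$ arithmetic operations, uniformly in the dimension and the level, where $\omega<2.38$ is the exponent of matrix multiplication. Both of these bounds are optimal up to the factor $J^{o(1)}$. The kernel need not be of product form.

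## 1. Introduction

Consider the approximation of an integral over a set $\Omega\subset\mathbb R^d$ by a weighted sum,

$$\int_\Omega f\,\mathrm d\mu\approx\sum_{i=1}^n w_i f(\mathbf x_i).$$

A *kernel quadrature rule* uses the weights that minimise the worst-case error in the reproducing kernel Hilbert space of a kernel $k$. The same rule is the posterior mean of the integral under a Gaussian process model for $f$ [13, 16]. Its weights solve a dense system of $n$ linear equations, and fitting the model by maximum likelihood also requires the determinant of this system.

Karvonen and Särkkä [11, Theorem 3.6] showed that the system collapses to $J$ equations if the nodes form $J$ fully symmetric sets and if $k$, $\Omega$ and $\mu$ are invariant under permutations and sign changes of coordinates. They left open how this structure could be used to fit the kernel parameters [11, Section 5.1]. Karvonen, Särkkä and Oates [12] extended the method to Bayes–Sard and multi-output cubature, retaining the cost $O(J^3+Jn)$ for a single output. They treat a non-symmetric measure by a change of measure, which in general does not give the optimal weights for $\mu$.

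Other exact methods restrict the kernel. On sparse grids they require a product kernel [15, 17], on incomplete grids an additive one [8], and on lattices one that is matched to the lattice [9]. None of them covers, for example, an isotropic Matérn kernel on a sparse grid.

In this article we show that symmetry of the kernel and the nodes suffices.

- For every union of fully symmetric sets and every measure, we obtain the exact weights and the determinant from at most $Jn$ kernel evaluations. If the number of non-zero coordinates of a node is bounded, $O(J^2)$ evaluations and $O(J^3+Jn)$ operations suffice, with constants independent of $d$ (Theorem 3.5).
- On Clenshaw–Curtis and Gauss–Patterson sparse grids, $O(J^{2+\varepsilon})$ evaluations and $O(J^{\omega+\varepsilon}+J^\varepsilon n)$ operations suffice, with constants that depend only on $\varepsilon>0$ (Theorem 4.3). This improves on the bounds of [11, 12] even for symmetric measures. The exponents cannot be lowered (Theorem 4.4).
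- On these grids, after one pass over the data, the marginal likelihood of each new kernel costs $O(J^{\omega+\varepsilon})$ operations, however large $n$ is (Corollary 5.1).

Block diagonalisation of matrices that commute with a group is a classical technique [1, 2]. The version closest to ours is due to Gijswijt [6], who developed it for semidefinite programs in coding theory. Our blocks are essentially his, and the factorisation (3.5) and the method of multiplying by its factors are Propositions 5 and 4 of [6]. The use of class sums to compute projections is also known [14], and Hansen et al. [7] bound the cost of related changes of basis by multiplicities. The complexity statement of [6] is polynomial time for a fixed alphabet, whereas the number of coordinate values in our grids grows exponentially with the level. Our contribution is an algorithm whose cost is controlled uniformly in the dimension and the level, together with the estimates in Section 4 that determine this cost.

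## 2. Kernel quadrature

This section fixes the quantities to be computed and the way their cost is measured.

### 2.1. Weights and marginal likelihood

Let $k$ be a positive-definite kernel on $\Omega$ with $\int_\Omega k(\mathbf x,\mathbf x)^{1/2}\,\mathrm d\mu(\mathbf x)<\infty$, and let $\mathcal X\subset\Omega$ consist of $n$ nodes. Write $\mathbf K$ for the kernel matrix, $k_\mu(\mathbf x)=\int_\Omega k(\mathbf x,\mathbf z)\,\mathrm d\mu(\mathbf z)$ for the kernel mean, and $\mathbf y$ for the vector of integrand values. The optimal weights are

$$\mathbf w=\mathbf K^{-1}k_\mu(\mathcal X),$$

and the squared worst-case error is $\int_\Omega k_\mu\,\mathrm d\mu-\mathbf w^{\mathsf T}k_\mu(\mathcal X)$. Under a centred Gaussian process with covariance $k$, the marginal likelihood $p(\mathbf y)$ satisfies

$$-2\log p(\mathbf y)=\mathbf y^{\mathsf T}\mathbf K^{-1}\mathbf y+\log\det\mathbf K+n\log2\pi. \tag{2.1}$$

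It is therefore enough to compute $\det\mathbf K$ and to apply $\mathbf K^{-1}$ to arbitrary vectors.

### 2.2. Cost model

An *operation* is an exact addition, subtraction, multiplication or division. An algorithm for a given node set is a fixed sequence of operations whose inputs are values of $k$, $k_\mu$ and $f$ at the nodes. As is usual in algebraic complexity [4], the handling of indices is not counted. Kernel evaluations are counted separately.

The exponent of matrix multiplication satisfies $2\le\omega<2.38$. For each $\tau\in(\omega,3]$, the product of two $m\times m$ matrices costs $O(m^\tau)$ operations, as do the inverse and determinant of a positive-definite matrix of that size [4, Chapters 15 and 16]. Standard linear algebra corresponds to $\tau=3$.

## 3. Fully symmetric kernel quadrature for arbitrary measures

We now decompose the kernel matrix into small blocks and show how to compute with the decomposition. The outcome is Theorem 3.5.

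### 3.1. Fully symmetric sets and kernels

Let $G$ be the group of $d\times d$ signed permutation matrices. The *fully symmetric set* generated by $\boldsymbol\lambda\in\mathbb R^d$ is the orbit $[\boldsymbol\lambda]=\{\mathbf P\boldsymbol\lambda:\mathbf P\in G\}$.

**Assumption 3.1.**

1. The node set $\mathcal X$ is the union of $J$ distinct sets $[\boldsymbol\lambda^1],\dots,[\boldsymbol\lambda^J]$.
2. The kernel is positive-definite and fully symmetric on the nodes: $k(\mathbf P\mathbf x,\mathbf P\mathbf z)=k(\mathbf x,\mathbf z)$ for $\mathbf x,\mathbf z\in\mathcal X$ and $\mathbf P\in G$.

No symmetry of $\Omega$ or $\mu$ is assumed. Let $s\ge1$ bound the number of non-zero coordinates of a node; one can always take $s=d$. We write $\operatorname{poly}(s)$ for a factor bounded by a fixed polynomial in $s$.

Let $N$ be the number of orbits of $G$ on $\mathcal X\times\mathcal X$. Each orbit contains a pair $(\boldsymbol\lambda^i,\mathbf z)$. It is determined by $i$, the set $[\boldsymbol\lambda^j]$ containing $\mathbf z$, and the coordinates of $\mathbf z$ on the support of $\boldsymbol\lambda^i$. Hence

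$$N\le\min\{Jn,\ (2s+1)^sJ^2\}. \tag{3.1}$$

### 3.2. Words and tableaux

We use letters of two types, *plain* and *barred*, ordered as $1<2<\cdots<\bar1<\bar2<\cdots$. A *content* $\gamma=(\gamma_a)$ assigns to the letters non-negative integers with sum $d$. Let $W_\gamma$ be the set of words in which each letter $a$ occurs $\gamma_a$ times, and let $M^\gamma=\mathbb R^{W_\gamma}$.

The group $G$ acts orthogonally on $M^\gamma$. Permutations permute the positions of a word. The sign change in coordinate $p$ multiplies a word by $-1$ if its $p$th letter is barred and fixes it otherwise.

The *table* of a pair of words $(\mathbf z,\mathbf x)$ is the array $t_{ab}=\#\{p:z_p=a,\ x_p=b\}$. A matrix between two of the spaces $M^\gamma$ is *equivariant* if it commutes with $G$. This holds precisely when its $(\mathbf z,\mathbf x)$ entry depends only on the table and vanishes unless the two words have their barred letters in the same positions. We always store such a matrix as one number for each table of the latter kind.

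A *shape* is a content $\rho$ with $\rho_1\ge\rho_2\ge\cdots$ and $\rho_{\bar1}\ge\rho_{\bar2}\ge\cdots$. We view it as a pair of Young diagrams whose rows are named by letters. A *tableau* $T$ of shape $\rho$ fills each diagram with letters of its own type, weakly increasing along rows and strictly increasing down columns. Let $T_{ia}$ be the number of entries $a$ in row $i$, so that $T_{ia}=0$ for $i>a$.

If $T$ has content $\gamma$, define the equivariant matrix $\Theta_T\colon M^\rho\to M^\gamma$ by setting its $(\mathbf x,\mathbf z)$ entry to one if $(\mathbf z,\mathbf x)$ has table $(T_{ia})$, and to zero otherwise. Let $\kappa_{\rho\gamma}$ be the number of tableaux of shape $\rho$ and content $\gamma$. A content $\gamma$ *dominates* $\nu$ if, within each type, their totals agree and every initial partial sum of $\gamma$ is at least that of $\nu$.

**Proposition 3.2 (Young's rule).** *There are pairwise non-isomorphic, absolutely irreducible subrepresentations $V^\rho\subset M^\rho$, one for each shape, with the following properties.*

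1. *The dimension $d_\rho$ of $V^\rho$ is $d!$ divided by the product of the hook lengths of the two diagrams.*
2. *Each $M^\gamma$ is a direct sum of $\kappa_{\rho\gamma}$ copies of each $V^\rho$. The restrictions of the $\Theta_T$, with $T$ of shape $\rho$ and content $\gamma$, form a basis of the equivariant maps $V^\rho\to M^\gamma$.*
3. *We have $\kappa_{\rho\rho}=1$, and $\kappa_{\sigma\rho}>0$ only if $\sigma$ dominates $\rho$. If $\gamma$ dominates a shape $\nu$, then $\kappa_{\sigma\gamma}\le\kappa_{\sigma\nu}$ for all shapes $\sigma$.*

*Proof.* For the symmetric group and letters of one type these statements are classical. See [10, Theorems 4.12, 13.13 and 20.1] and, for the last inequality, [5].

Suppose that $\gamma$ has $r$ barred letters. The joint eigenspaces of the sign changes in $M^\gamma$ correspond to the possible sets of barred positions, and $G$ permutes them transitively. Subrepresentations and equivariant maps therefore correspond bijectively to their restrictions to one eigenspace, on which $S_{d-r}\times S_r$ acts. This eigenspace is the tensor product of a space of plain words and a space of barred words, and $\Theta_T$ factors accordingly. Take $V^\rho$ to be generated by the tensor product of the two Specht modules and apply the classical statements to each factor. ∎

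We write $\Pi_\rho$ for the orthogonal projection of $M^\rho$ onto $V^\rho$.

### 3.3. Blocks of the kernel matrix

A *class* is an orbit in $\mathcal X$ under coordinate permutations alone. In each class $C$, label the non-negative coordinate values by distinct plain letters and the negative values by distinct barred letters. Any labelling is allowed in which the letter $1$ occurs at least $d-s$ times. The class then becomes a set $W_{\nu(C)}$, and

$$\mathbb R^{\mathcal X}=\bigoplus_C M^{\nu(C)}. \tag{3.2}$$

Equivariance always refers to the action on the right-hand side. To relate it to the geometric action of $G$, let $|\mathbf x|$ denote the vector of absolute values and define

$$[\mathbf H]_{\mathbf x\mathbf z}=\begin{cases}(-1)^{\#\{p\,:\,x_p<0,\ z_p<0\}}&\text{if }|\mathbf x|=|\mathbf z|,\\0&\text{otherwise,}\end{cases}\qquad\widehat{\mathbf K}=\mathbf H\mathbf K\mathbf H.$$

The matrix $\mathbf H$ is a direct sum of Walsh–Hadamard matrices of order at most $2^s$. It is symmetric and invertible and can be applied in $sn$ operations.

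**Lemma 3.3.** *The matrix $\widehat{\mathbf K}$ is equivariant. It can be computed from $N$ kernel evaluations in $\operatorname{poly}(s)N$ operations.*

*Proof.* The matrix $\mathbf H$ commutes with coordinate permutations. Reflecting the nodes in coordinate $p$ multiplies column $\mathbf z$ of $\mathbf H$ by $-1$ if $z_p<0$ and fixes it otherwise. Thus $\mathbf H$ intertwines the action on words with the geometric action. Both actions are orthogonal and $\mathbf K$ commutes with the latter, so $\widehat{\mathbf K}$ is equivariant.

Let $\mathbf x$ and $\mathbf z$ have the same set $A$ of negative coordinates. Let $I$ be the intersection of their supports and $h$ the size of the union. By symmetry of the kernel,

$$[\widehat{\mathbf K}]_{\mathbf x\mathbf z}=2^h\sum_{\epsilon\in\{\pm1\}^I}\Big(\prod_{p\in A}\epsilon_p\Big)\,k\big(|\mathbf x|,\epsilon|\mathbf z|\big),$$

where $\epsilon$ changes signs only in $I$. Partition $I$ into sets $I_1,\dots,I_r$ of sizes $c_1,\dots,c_r$ according to the value of $(|x_p|,|z_p|)$. The kernel value in the sum depends only on the numbers $j_i$ of minus signs in the sets $I_i$. With $u_i=\#(A\cap I_i)$, its total coefficient in the sum is

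$$\prod_{i=1}^r[\zeta^{j_i}]\,(1-\zeta)^{u_i}(1+\zeta)^{c_i-u_i}.$$

For fixed $(|\mathbf x|,|\mathbf z|)$, the entries indexed by $(u_i)$ are therefore obtained from the kernel values indexed by $(j_i)$ through a Kronecker product of at most $s$ matrices of order at most $s+1$. Applying one factor at a time costs $\operatorname{poly}(s)$ per entry. Finally, the choices of $(|\mathbf x|,|\mathbf z|)$ up to permutation, together with $(j_i)$, enumerate the $N$ orbits of pairs. ∎

Let $\mathcal T_\rho$ be the disjoint union, over the classes $C$, of the tableaux of shape $\rho$ and content $\nu(C)$, and put $m_\rho=\#\mathcal T_\rho$. Sums and products over $\rho$ run over the shapes with $m_\rho>0$. These satisfy $\rho_1\ge d-s$, because every entry $1$ lies in the first row. For $T\in\mathcal T_\rho$ we regard $\Theta_T$ as a map into $\mathbb R^{\mathcal X}$.

Define the $m_\rho\times m_\rho$ matrix $\mathbf B_\rho$ by

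$$[\mathbf B_\rho]_{TU}=d_\rho^{-1}\operatorname{tr}\big(\Pi_\rho\Theta_T^{\mathsf T}\widehat{\mathbf K}\Theta_U\big),\qquad T,U\in\mathcal T_\rho, \tag{3.3}$$

and let $\boldsymbol\Gamma_\rho$ be the same matrix with $\mathbf K$ replaced by the identity.

Let $N_\gamma$ be the dimension of the space of equivariant maps $\mathbb R^{\mathcal X}\to M^\gamma$, which is the number of values stored for such a map. The matrices that commute with the geometric action form a space of dimension $N$. Proposition 3.2 and Schur's lemma therefore give

$$N_\gamma=\sum_\rho m_\rho\kappa_{\rho\gamma},\qquad N=\sum_CN_{\nu(C)}=\sum_\rho m_\rho^2,\qquad n=\sum_\rho m_\rho d_\rho. \tag{3.4}$$

### 3.4. Merges

For letters $a<b$ of the same type, the *merge* $R_{ab}$ sends a word to the sum of all words obtained by changing one $b$ into $a$. Merges are equivariant.

**Lemma 3.4.** *Suppose that $\gamma_1\ge d-s$. Multiplication by a merge defined on $M^\gamma$, or by its transpose, costs $\operatorname{poly}(s)\,\#W_\gamma$ operations for a vector and $\operatorname{poly}(s)N_\gamma$ operations for an equivariant matrix with columns indexed by $\mathcal X$. If $\gamma$ is a shape, the same bounds hold for $\Pi_\gamma$.*

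*Proof.* Since $b\ne1$, each column of $R_{ab}$ has $\gamma_b\le s$ non-zero entries. This gives the bound for vectors.

For an equivariant matrix $\mathbf A$, the entry of $R_{ab}\mathbf A$ at a table $t$ is $\sum_c t_{ac}\mathbf A(t^c)$, where $t^c$ results from moving one unit of $t$ from position $(a,c)$ to position $(b,c)$. A node has at most $s+1$ distinct letters. Hence the sum has at most $s+1$ terms, and there are at most $(s+1)N_\gamma$ tables $t$. For the transpose, exchange $a$ and $b$ in the formula.

Now let $\gamma=\rho$ be a shape. Let $Z$ send a word to the sum of the words obtained by swapping two positions that carry letters of the same type. On each eigenspace of the sign changes, $Z$ is the sum of the transpositions in $S_{d-r}\times S_r$. By Frobenius' formula it acts on every copy of $V^\sigma$ as the scalar $\chi(\sigma)$, the sum of column number minus row number over all cells of $\sigma$.

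If $\sigma\ne\rho$ dominates $\rho$, it is obtained from $\rho$ by moving cells up and to the right, so $\chi(\sigma)>\chi(\rho)$. Moreover, $\sigma_1\ge d-s$ and $|\chi(\sigma)-\binom{\sigma_1}{2}|\le s^2$. The eigenvalues of $Z$ thus lie in an explicit set of $O(s^3)$ integers, and $V^\rho$ is the eigenspace for $\chi(\rho)$. Consequently $\Pi_\rho$ is the product of the matrices $(Z-\chi\mathbf I)/(\chi(\rho)-\chi)$ over the other integers $\chi$ in this set.

The matrix $R_{ab}^{\mathsf T}R_{ab}$ sends a word to $\rho_b$ times itself plus all words obtained by swapping an $a$ with a $b$. Hence

$$Z=\sum_a\binom{\rho_a}{2}\mathbf I+\sum_{a<b}\big(R_{ab}^{\mathsf T}R_{ab}-\rho_b\mathbf I\big),$$

where the second sum is over the $O(s^2)$ pairs of letters of equal type that occur in $\rho$. The bounds for $\Pi_\rho$ follow from those for merges. ∎

To a tableau $T$ we associate a sequence of merges. Take the letters $a$ in increasing order and, for each $i<a$ in increasing order, apply $R_{ia}$ exactly $T_{ia}$ times. If $R_T$ is the resulting product, then

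$$\Theta_T^{\mathsf T}=\Big(\prod_{i<a}T_{ia}!\Big)^{-1}R_T. \tag{3.5}$$

Indeed, when the letter $a$ is reached it still occupies exactly its original positions. The merges then select, in every possible way and order, $T_{ia}$ of these positions to receive the letter $i$. For $T\in\mathcal T_\rho$ the sequence has length at most $s$.

Different tableaux share initial segments of their sequences. For each class, form the tree of these segments, rooted at the empty sequence. A vertex $v$ has a content $\gamma(v)$, obtained by applying its merges to $\nu(C)$. It has at most $s(s+1)$ children, and at most one tableau ends at it. Summing over the vertices of all the trees, put

$$E_1=\sum_vN_{\gamma(v)},\qquad E_2=\sum_v\#W_{\gamma(v)}.$$

The roots alone contribute $N$ to $E_1$ and $n$ to $E_2$.

### 3.5. The weights and the determinant

**Theorem 3.5.** *Under Assumption 3.1, the matrices $\mathbf B_\rho$ and $\boldsymbol\Gamma_\rho$ are positive-definite and*

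$$\mathbf K^{-1}=\sum_\rho\sum_{T,U\in\mathcal T_\rho}[\mathbf B_\rho^{-1}]_{TU}\,\mathbf H\Theta_T\Pi_\rho\Theta_U^{\mathsf T}\mathbf H,\qquad\det\mathbf K=\prod_\rho\Big(\frac{\det\mathbf B_\rho}{\det\boldsymbol\Gamma_\rho}\Big)^{d_\rho}. \tag{3.6}$$

*For each $\tau\in(\omega,3]$ the following hold.*

1. *All the matrices $\mathbf B_\rho$ and $\boldsymbol\Gamma_\rho$, with their inverses and determinants, can be computed from $N$ kernel evaluations in $\operatorname{poly}(s)E_1+O(\sum_\rho m_\rho^\tau)$ operations.*
2. *After this, $\det\mathbf K$ and $\mathbf K^{-1}\mathbf b$, for any vector $\mathbf b$, cost*
$$\operatorname{poly}(s)E_2+O\Big(\sum_\rho\big(m_\rho^\tau+m_\rho^{\tau-1}\,\#W_\rho\big)\Big)$$
*operations.*
3. *With a suitable labelling, the total is at most $\operatorname{poly}(s)\,D\,(N^{3/2}+N^{1/2}n)$, where $D=\min\{N,(s+1)^s\}$.*

*In particular, the weights for an arbitrary measure and the marginal likelihood require $O(J^2)$ kernel evaluations and $O(J^3+Jn)$ operations, with constants that depend only on $s$.*

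*Proof.* By (3.2) and Proposition 3.2, the map

$$\Phi\colon\bigoplus_\rho\bigoplus_{T\in\mathcal T_\rho}V^\rho\to\mathbb R^{\mathcal X},\qquad(\mathbf v_T)\mapsto\mathbf H\sum_T\Theta_T\mathbf v_T,$$

is an isomorphism. The $(T,U)$ block of $\Phi^{\mathsf T}\mathbf K\Phi$ is an equivariant map between absolutely irreducible representations. It vanishes if $T$ and $U$ have different shapes. Otherwise it is a scalar, and taking the trace shows that this scalar is (3.3). Therefore

$$\Phi^{\mathsf T}\mathbf K\Phi=\bigoplus_\rho\mathbf B_\rho\otimes\mathbf I_{d_\rho},\qquad\Phi^{\mathsf T}\Phi=\bigoplus_\rho\boldsymbol\Gamma_\rho\otimes\mathbf I_{d_\rho}. \tag{3.7}$$

Positive-definiteness and (3.6) follow.

For the first claim, compute $\widehat{\mathbf K}$ by Lemma 3.3. Place the rows belonging to each class at the root of its tree, apply the merges along the edges, and apply $\Pi_\rho$ wherever a tableau of shape $\rho$ ends. By Lemma 3.4 and (3.5), this gives all the equivariant matrices $\Pi_\rho\Theta_T^{\mathsf T}\widehat{\mathbf K}$ in $\operatorname{poly}(s)E_1$ operations.

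The trace in (3.3) is the stored entry of this matrix for the class and table of $U$, multiplied by $d!/\prod_{i,a}U_{ia}!$, the number of ones in $\Theta_U$. Since $U_{11}$ and $\rho_1$ are at least $d-s$, both this number and $d_\rho$ have $O(s)$ factors after cancellation. All $N$ block entries are thus read off in $\operatorname{poly}(s)N$ operations. The same procedure gives the $\boldsymbol\Gamma_\rho$, and Section 2.2 covers the inverses and determinants.

For the second claim, the same traversal applied to $\mathbf H\mathbf b$ gives all the vectors $\Pi_\rho\Theta_U^{\mathsf T}\mathbf H\mathbf b$ in $\operatorname{poly}(s)E_2$ operations. Those of shape $\rho$ form the rows of an $m_\rho\times\#W_\rho$ matrix. Multiply it by $\mathbf B_\rho^{-1}$, using $\lceil\#W_\rho/m_\rho\rceil$ square products, and call the resulting rows $\mathbf v_T$. Then $\mathbf K^{-1}\mathbf b=\mathbf H\sum_T\Theta_T\mathbf v_T$, and the sum is accumulated from the leaves to the roots by transposed merges. The powers in (3.6) cost $O(\sum_\rho d_\rho)=O(n)$ operations.

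For the third claim, label the values of each type in each class in order of decreasing frequency. Then $\nu(C)$ is a shape with $\nu_1(C)\ge d-s$, and every content in the tree of $C$ dominates it. Proposition 3.2 gives $\#W_{\gamma(v)}\le\#C$ and $N_{\gamma(v)}\le N_{\nu(C)}$.

A class has at most $\sum_\rho m_\rho\le N$ tableaux. It also has at most $(s+1)^s$, because a tableau is determined by the rows of its entries other than $1$. Each tree therefore has at most $(s+1)D$ vertices, and

$$E_1\le(s+1)DN,\qquad\sum_\rho m_\rho\,\#W_\rho\le E_2\le(s+1)Dn.$$

Take $\tau=3$ and use $m_\rho\le N^{1/2}$ and (3.4). The final assertion follows from (3.1). ∎

**Remark 3.6.** Theorem 3.5 contains Theorem 3.6 of [11]. The shape consisting of one plain row gives the trivial representation. It has one tableau $T$ for each set $[\boldsymbol\lambda^j]$, and $\mathbf H\Theta_T$ is the indicator vector of that set. Its block has the entries $\#[\boldsymbol\lambda^i]\,S_{ij}$, where $S_{ij}=\sum_{\mathbf x\in[\boldsymbol\lambda^j]}k(\boldsymbol\lambda^i,\mathbf x)$. If $\Omega$ and $\mu$ are fully symmetric, then $\Phi^{\mathsf T}k_\mu(\mathcal X)$ is invariant, so only this block contributes to the weights. What remains is the system $\sum_jS_{ij}w_j=k_\mu(\boldsymbol\lambda^i)$ of [11].

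**Example 3.7.** Let $d\ge2$ and let $\mathcal X$ consist of the origin and the points $\pm\lambda\mathbf e_p$. Then $J=2$ and $N=6$. There are three blocks, of orders $2$, $1$ and $1$, with $d_\rho=1$, $d-1$ and $d$. If $k_1$, $k_2$ and $k_3$ are the values of $k(\lambda\mathbf e_1,\cdot)$ at $\lambda\mathbf e_1$, $-\lambda\mathbf e_1$ and $\lambda\mathbf e_2$, then

$$\det\mathbf K=\det(S_{ij})\,(k_1+k_2-2k_3)^{d-1}(k_1-k_2)^d.$$

The computation is summarised below.

**Algorithm 1.** Kernel quadrature on fully symmetric sets for an arbitrary measure.

*Construct the blocks*

1. Label the classes and form the trees of merges.
2. Evaluate $k$ once on each orbit of pairs and compute $\widehat{\mathbf K}$.
3. Pass $\widehat{\mathbf K}$ down the trees, project, and read off the $\mathbf B_\rho$.

*Compute the weights*

4. Pass $\mathbf Hk_\mu(\mathcal X)$ down the trees and project.
5. For each shape $\rho$, combine the resulting vectors using $\mathbf B_\rho^{-1}$.
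6. Pass the results up the trees and apply $\mathbf H$ to obtain $\mathbf w$.

## 4. Sparse grids

The constants in the last assertion of Theorem 3.5 grow quickly with $s$. For sparse grids we now prove bounds that are uniform in all parameters.

Let $X^1=\{0\}\subset X^2\subset\cdots$ be finite symmetric subsets of $\mathbb R$. Give a number $x$ the *level* $L(x)=i-1$ if it first appears in $X^i$, and put $L(\mathbf x)=\sum_pL(x_p)$. The sparse grid of level $q\ge1$ is

$$\mathcal X=\{\mathbf x:L(\mathbf x)\le q\}.$$

It is a union of fully symmetric sets, and we may take $s=q$.

### 4.1. Dyadic grids

We call the grid *dyadic* if $\#X^i=2^{i-1}+1$ for all $i>1$, as for Clenshaw–Curtis points, or if $\#X^i=2^i-1$ for all $i$, as for Gauss–Patterson points. The locations of the points play no role. The generating function $g(\zeta)=\sum_x\zeta^{L(x)}$ equals $(1-2\zeta^2)/(1-2\zeta)$ in the first case and $1/(1-2\zeta)$ in the second. The generators $(x,0,\dots,0)$ show that

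$$J>2^{q-1}. \tag{4.1}$$

We write $A\lesssim B$ if for every $\varepsilon>0$ there is a constant $c$, independent of $d$ and $q$, such that $A\le c\,2^{\varepsilon q}B$.

On a dyadic grid we use the same labelling in every class. The non-negative values are labelled $1,2,\dots$ and the negative ones $\bar1,\bar2,\dots$, both in order of non-decreasing level. The letter $1$ is the only one of level zero, and the $j$th letter of either type has level between $\log_2j$ and $\log_2j+2$.

Contents inherit levels by summation, and the classes are exactly the sets $W_\gamma$ with $L(\gamma)\le q$. For a tableau $T$ with any number of cells, let $L(T)$ be the level of its content and $L_0(T)$ the level of its shape. Its *excess* is $L_1(T)=L(T)-L_0(T)\ge0$.

**Lemma 4.1.** *For every $\delta>0$ there is a constant $c_\delta$ such that, for any given number of cells, at most $c_\delta2^{\delta e+(1+\delta)u}$ tableaux satisfy $L_0(T)\le e$ and $L_1(T)\le u$.*

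*Proof.* Put $\beta=1+\delta$ and give $T$ the weight $y_T=2^{-\delta L_0(T)-\beta L_1(T)}$. It suffices to bound the total weight of the tableaux with a given number of cells.

A tableau is determined by the multiset of its columns, and its weight is the product of their weights. The number of columns consisting of the single entry $1$ is determined by the other columns and the number of cells. The total weight is thus at most $\prod_A(1-y_A)^{-1}$, where $A$ ranges over all other possible columns. Each of these has $y_A\le2^{-\delta}$, so the product is finite if $\sum_Ay_A<\infty$.

Consider the columns of height $h$ and of one type. They share a value of $L_0$, which satisfies $h!\le2^{L_0}\le(4h)^h$. Furthermore,

$$\sum_A2^{-\beta L(A)}\le\sum_{j_1<\cdots<j_h}(j_1\cdots j_h)^{-\beta}\le h^{-\beta h}\prod_{j\ge1}\big(1+(h/j)^\beta\big)\le h^{-\beta h}\exp(ch),$$

where $c=\int_0^\infty\log(1+x^{-\beta})\,\mathrm dx<\infty$. Since $y_A=2^{-\delta L_0}2^{\beta L_0}2^{-\beta L(A)}$, these columns have total weight at most $(h!)^{-\delta}4^{\beta h}\exp(ch)$. This is summable in $h$. ∎

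For $0\le e\le q$, the lemma shows that the number of tableaux with $d$ cells and level at most $e$ is $\lesssim2^e$. It also gives, uniformly in $\rho$,

$$m_\rho\lesssim2^{q-L(\rho)},\qquad\sum_\rho m_\rho\lesssim2^q,\qquad N\lesssim4^q. \tag{4.2}$$

Thus the orders of all the blocks sum to $J^{1+o(1)}$, and a block can be large only if its shape has low level. The next lemma controls the number of words attached to such shapes.

**Lemma 4.2.** *For a dyadic grid and each fixed $\theta\in(2,3]$,*

$$\Sigma_\theta:=\sum_{\mathbf x\in\mathcal X}\theta^{\,q-L(\mathbf x)}\lesssim n+(2\theta)^q.$$

*Proof.* Put $\zeta=1/\theta$ and $\varphi(\eta)=\eta g'(\eta)/g(\eta)$. The function $\varphi$ is continuous and increasing on $(0,1/2)$ and tends to zero at the origin. For $0<\eta\le\zeta$ we have

$$\Sigma_\theta\le\eta^{-q}g(\eta)^d. \tag{4.3}$$

We first check that $g(\zeta)\le2^{\varphi(\zeta)}$. Let $t=1/(1-2\zeta)\ge3$. In the Gauss–Patterson case $g(\zeta)=t$ and $\varphi(\zeta)=t-1$, so the inequality holds. In the Clenshaw–Curtis case,

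$$g(\zeta)=\frac{t^2+2t-1}{2t}\le\frac t2+1,\qquad\varphi(\zeta)=\frac{(t-1)(t^2+1)}{t^2+2t-1}\ge\frac57(t-1),$$

where the last inequality is equivalent to $(t-2)(t-3)\ge0$. The function $2^{5(t-1)/7}$ exceeds $t/2+1$ at $t=3$ and has the larger derivative from there on, which proves the inequality. We now distinguish three cases.

*Case 1: $d\varphi(\zeta)\le q$.* By (4.3), $\Sigma_\theta\le\theta^q2^{d\varphi(\zeta)}\le(2\theta)^q$.

*Case 2: $d\ge3q$.* Let $n_j$ count the nodes of level at most $j$. For $j<q$, each such node has at least $2q$ zero coordinates, and each zero can be replaced by either of the two numbers of level one. A node of level at most $j+1$ arises in at most $q$ ways from such replacements. Hence $n_{j+1}\ge4n_j$, and

$$\Sigma_\theta\le\sum_{j=0}^q3^{q-j}n_j\le4n.$$

*Case 3: $q/\varphi(\zeta)<d<3q$.* We may assume that $q$ is large, since $\Sigma_\theta\le3^qn$ always holds. Choose $\eta$ so that $d\varphi(\eta)=q-q^{2/3}$. Then $\eta\in[\eta_0,\zeta]$, where $\varphi(\eta_0)=1/6$.

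Draw $d$ coordinates independently, giving the value $x$ probability $\eta^{L(x)}/g(\eta)$. The level of the resulting point has mean $q-q^{2/3}$ and variance $O(q)$, uniformly for $\eta\in[\eta_0,\zeta]$. By Chebyshev's inequality it lies in $[q-2q^{2/3},q]$ with probability at least $1/2$. Every point with such a level is a node and has probability at most $\eta^{q-2q^{2/3}}g(\eta)^{-d}$. Together with (4.3), this gives

$$\Sigma_\theta\le\eta^{-q}g(\eta)^d\le2\eta_0^{-2q^{2/3}}n\lesssim n.\qquad∎$$

### 4.2. Complexity analysis

**Theorem 4.3 (Upper bound).** *Let $\mathcal X$ be a dyadic sparse grid of any level in any dimension, let $k$ satisfy Assumption 3.1, and let $\mu$ be arbitrary. For every $\varepsilon>0$, the kernel quadrature weights and $\det\mathbf K$ can be computed exactly from $O(J^{2+\varepsilon})$ kernel evaluations in*

$$O\big(J^{\omega+\varepsilon}+J^\varepsilon n\big)$$

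*operations. The blocks, with their inverses and determinants, account for $O(J^{\omega+\varepsilon})$ of these. With standard linear algebra the total is $O(J^{3+\varepsilon}+J^{0.42}n)$. All constants depend only on $\varepsilon$.*

*Proof.* We estimate the quantities in the first two claims of Theorem 3.5. Merges do not increase the level, so $L(\gamma(v))\le q$ for every vertex $v$. We claim that, uniformly in $\gamma$,

$$\#\{v:\gamma(v)=\gamma\}\lesssim2^{q-L(\gamma)}. \tag{4.4}$$

Vertices at which a tableau ends are covered by (4.2). At any other vertex $v$, the sequence of some tableau $T$, of content $\nu$, continues with a merge $R_{ia}$. The letter $a\ne1$ occurs in $\gamma$, so there are at most $q$ choices for it.

Form $T'$ by keeping the entries of $T$ that are smaller than $a$ and, in each row $j<a$, as many of the leftmost entries $a$ as there have been merges $R_{ja}$ on the path to $v$. Every cell above or to the left of a kept cell is kept, so $T'$ is a tableau. Its shape is $(\gamma_j)_{j<a}$, and $\nu$ is the sum of its content and $(\gamma_j)_{j\ge a}$. Therefore

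$$L_0(T')\le q,\qquad L_1(T')=L(\nu)-L(\gamma)\le q-L(\gamma).$$

The triple $(\gamma,a,T')$ determines the class and all the merges on the path, and hence $v$. The pair $(\gamma,a)$ fixes the number of cells of $T'$, so Lemma 4.1 proves (4.4).

By (3.4), the sum of $N_\gamma$ over the contents of level $e\le q$ is at most $\max_\rho m_\rho$ times the number of tableaux with $d$ cells and level $e$. It is thus $\lesssim2^{q+e}$. Since the sets $W_\gamma$ with $L(\gamma)\le q$ partition $\mathcal X$, (4.4) yields

$$E_1\lesssim\sum_{e=0}^q2^{q-e}2^{q+e}\lesssim4^q,\qquad E_2\lesssim\sum_{\mathbf x\in\mathcal X}2^{q-L(\mathbf x)}.$$

Fix $\tau\in(\omega,5/2]$ and put $\theta=2^{\tau-1}\in(2,3]$. Then $E_2\lesssim\Sigma_\theta$, and (4.2) gives

$$\sum_\rho m_\rho^\tau\lesssim2^{\tau q},\qquad\sum_\rho m_\rho^{\tau-1}\,\#W_\rho\lesssim\Sigma_\theta.$$

The blocks therefore cost $\lesssim2^{\tau q}$ operations, and by Lemma 4.2 the total is $\lesssim2^{\tau q}+n$. The number of kernel evaluations is $N\lesssim4^q$. Now use (4.1) and take $\tau$ close to $\omega$.

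For $\tau=3$, the same argument applies with $\Sigma_\theta$ replaced by

$$\sum_{\mathbf x\in\mathcal X}4^{q-L(\mathbf x)}\le(4/3)^q\,\Sigma_3\lesssim(4/3)^qn+8^q.$$

As $\log_2(4/3)<0.42$, this gives the last bound. ∎

**Theorem 4.4 (Lower bound).** *Let $\mathcal X$ be any union of $J$ fully symmetric sets. An algorithm that computes the weights and $\det\mathbf K$ for all measures and all smooth, fully symmetric, positive-definite kernels uses at least $J(J+1)/2$ kernel evaluations and $c(J^\omega+n)$ operations, where $c>0$ is an absolute constant.*

*Proof.* If $\mu$ is supported on the nodes, the weights are its point masses. They are unchanged when the kernel is multiplied by a positive constant. The weights are thus $n$ distinct non-constant functions, none of which is an input, and at least $n$ operations are needed.

Let the columns of $\mathbf Q\in\mathbb R^{n\times J}$ be the indicator vectors of the fully symmetric sets, scaled to unit length. For a positive-definite $J\times J$ matrix $\mathbf A$, put

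$$\mathbf K_{\mathbf A}=\mathbf I+\mathbf Q(\mathbf A-\mathbf I)\mathbf Q^{\mathsf T}.$$

This matrix is positive-definite, commutes with the geometric action, and has determinant $\det\mathbf A$. To realise it as a kernel matrix, let $k_0$ be an isotropic Gaussian kernel with kernel matrix $\mathbf K_0$, set $\mathbf u(\mathbf x)=\mathbf K_0^{-1}k_0(\mathcal X,\mathbf x)$, and take

$$k(\mathbf x,\mathbf z)=\big[k_0(\mathbf x,\mathbf z)-\mathbf u(\mathbf x)^{\mathsf T}\mathbf K_0\mathbf u(\mathbf z)\big]+\mathbf u(\mathbf x)^{\mathsf T}\mathbf K_{\mathbf A}\mathbf u(\mathbf z).$$

This kernel is smooth and fully symmetric. The bracket is positive-semidefinite and vanishes on the nodes. Hence $k$ has kernel matrix $\mathbf K_{\mathbf A}$, and it is positive-definite because $k-\alpha k_0$ is positive-semidefinite for small $\alpha>0$.

Each entry of $\mathbf K_{\mathbf A}$ is an affine function of one entry of $\mathbf A$, while $\det\mathbf A$ depends on all $J(J+1)/2$ free entries. This proves the bound on kernel evaluations.

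The remaining bound follows from a standard reduction. We may assume that $J\ge3$. Let $m=\lfloor J/3\rfloor$, and let $\mathbf A-\mathbf I$ vanish except for three off-diagonal $m\times m$ blocks $\mathbf A_{12}$, $\mathbf A_{23}$, $\mathbf A_{13}$ and their transposes. The cubic Taylor term of $\det\mathbf A$ at $\mathbf I$ is $2\operatorname{tr}(\mathbf A_{12}\mathbf A_{23}\mathbf A_{13}^{\mathsf T})$. The quadratic term of its gradient with respect to $\mathbf A_{13}$ is therefore $2\mathbf A_{12}\mathbf A_{23}$.

A gradient costs at most a constant times as many operations as the function [3], and extracting quadratic Taylor terms costs another constant factor [19]. Finally, multiplying $m\times m$ matrices takes at least $m^\omega/2$ operations [4, Chapters 14 and 15]. The algorithm thus uses at least a constant multiple of $J^\omega$ operations. ∎

### 4.3. Gauss–Hermite grids

The Gauss–Hermite sparse grids of [11] have $\#X^i=2i-1$. For them the general bound of Theorem 3.5 is enough.

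**Corollary 4.5.** *If $\#X^i=2i-1$ and $k$ satisfies Assumption 3.1, the weights for an arbitrary measure and $\det\mathbf K$ can be computed from at most $\exp(7q^{2/3})$ kernel evaluations in $\exp(O(q^{2/3}))\,n$ operations, uniformly in $d$. The cost is $n^{1+o(1)}$ whenever $q=O(d)$.*

*Proof.* The orbit of $(\mathbf x,\mathbf z)$ is determined by the multiset of non-zero pairs $(x_p,z_p)$, whose total level is at most $2q$. There are at most $4r$ pairs of level $r$. Hence, for $t>0$,

$$\log N\le2qt-\sum_{r\ge1}4r\log(1-\mathrm e^{-rt})=2qt+\sum_{j\ge1}\frac{4\mathrm e^{-jt}}{j(1-\mathrm e^{-jt})^2}\le2qt+\frac4{t^2}\sum_{j\ge1}j^{-3}.$$

Taking $t=q^{-1/3}$ gives $\log N\le7q^{2/3}$. Apply the third claim of Theorem 3.5 with $D\le N$. The last assertion follows from $n\ge2^{\min\{q,d\}}$. ∎

## 5. Computational aspects

This section applies the decomposition to the choice of kernel parameters, such as the length-scale.

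### 5.1. Maximum likelihood

Let $\mathbf Y_\rho$ be the matrix with rows $(\Pi_\rho\Theta_T^{\mathsf T}\mathbf H\mathbf y)^{\mathsf T}$ for $T\in\mathcal T_\rho$, and put $\mathbf C_\rho=\mathbf Y_\rho\mathbf Y_\rho^{\mathsf T}$. The matrices $\mathbf C_\rho$ do not depend on the kernel. Splitting $\mathbf Y_\rho$ into square pieces shows that they can be computed within the bound in the second claim of Theorem 3.5.

**Corollary 5.1.** *Under Assumption 3.1,*

$$-2\log p(\mathbf y)=\sum_\rho\Big[\operatorname{tr}(\mathbf B_\rho^{-1}\mathbf C_\rho)+d_\rho\log\frac{\det\mathbf B_\rho}{\det\boldsymbol\Gamma_\rho}\Big]+n\log2\pi.$$

*On a dyadic grid, once the $\mathbf C_\rho$ are known, each new kernel requires $O(J^{2+\varepsilon})$ kernel evaluations and $O(J^{\omega+\varepsilon})$ operations and logarithms, with constants that depend only on $\varepsilon$.*

*Proof.* Insert (3.6) into (2.1). The traces take $O(N)$ operations, and Theorem 4.3 bounds the cost of the blocks. ∎

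Adding a noise variance $\alpha$ to the diagonal of $\mathbf K$ only replaces $\mathbf B_\rho$ by $\mathbf B_\rho+\alpha\boldsymbol\Gamma_\rho$.

### 5.2. Cross-validation

The leave-one-out residuals are $[\mathbf K^{-1}\mathbf y]_i/[\mathbf K^{-1}]_{ii}$ [18], and the diagonal of $\mathbf K^{-1}$ is constant on each fully symmetric set. The range of $\mathbf H\Theta_T$ is supported on the fully symmetric set that contains the class of $T$. By (3.6), the diagonal entry on $[\boldsymbol\lambda^j]$ is therefore

$$\frac1{\#[\boldsymbol\lambda^j]}\sum_\rho d_\rho\sum_{T,U}[\mathbf B_\rho^{-1}]_{TU}[\boldsymbol\Gamma_\rho]_{TU},$$

where $T,U\in\mathcal T_\rho$ range over the tableaux of the classes in $[\boldsymbol\lambda^j]$. All $n$ residuals are thus obtained from one solve and $O(N+n)$ further operations.

## 6. Conclusions and discussion

Exact kernel quadrature on fully symmetric sets does not need a symmetric domain or measure, and the same structure gives the marginal likelihood and the cross-validation residuals. On dyadic sparse grids, the arithmetic complexity of the weights together with the determinant is $J^\omega+n$ up to a factor $J^{o(1)}$, in every dimension and at every level.

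The results have limits. A general measure requires the kernel mean at all $n$ nodes. The lower bound concerns algorithms that handle every fully symmetric kernel, so faster methods are possible for special ones, such as product kernels. The gains also belong to high dimensions: when $d$ is fixed, $J\ge n/(2^dd!)$ and symmetry saves only a constant factor over a dense solver. Finally, the analysis assumes exact arithmetic, the constants depending on $\varepsilon$ may be large, and we report no numerical experiments.

Topics for further work include:

- The numerical stability of Algorithm 1, in particular that of the polynomial used for $\Pi_\rho$.
- Kernels with a separate length-scale for each of several groups of coordinates.
- Whether the term $J^\omega$ can be reduced for isotropic kernels.

## References

[1] K. Åhlander and H. Munthe-Kaas, *Applications of the generalized Fourier transform in numerical linear algebra*, BIT, 45 (2005), pp. 819–850.

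[2] E. L. Allgower, K. Georg, R. Miranda, and J. Tausch, *Numerical exploitation of equivariance*, Z. Angew. Math. Mech., 78 (1998), pp. 795–806.

[3] W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci., 22 (1983), pp. 317–330.

[4] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[5] R. A. Liebler and M. R. Vitale, *Ordering the partition characters of the symmetric group*, J. Algebra, 25 (1973), pp. 487–489.

[6] D. Gijswijt, *Block diagonalization for algebra's associated with block codes*, arXiv:0910.4515, 2009.

[7] M. Hansen, M. Koyama, M. B. A. McDermott, M. E. Orrison, and S. Wolff, *Computational bounds for doing harmonic analysis on permutation modules of finite groups*, arXiv:1910.03722, 2019.

[8] M. G. Højlund, A. S. Lykke-Møller, H. Moss, and O. Christiansen, *Don't get your Kroneckers in a twist: Gaussian processes on high-dimensional incomplete grids*, arXiv:2605.08036, 2026.

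[9] R. Jagadeeswaran and F. J. Hickernell, *Fast automatic Bayesian cubature using lattice sampling*, Stat. Comput., 29 (2019), pp. 1215–1229.

[10] G. D. James, *The Representation Theory of the Symmetric Groups*, Lecture Notes in Math. 682, Springer, 1978.

[11] T. Karvonen and S. Särkkä, *Fully symmetric kernel quadrature*, SIAM J. Sci. Comput., 40 (2018), pp. A697–A720.

[12] T. Karvonen, S. Särkkä, and C. J. Oates, *Symmetry exploits for Bayesian cubature methods*, Stat. Comput., 29 (2019), pp. 1231–1248.

[13] F. M. Larkin, *Gaussian measure in Hilbert space and applications in numerical analysis*, Rocky Mountain J. Math., 2 (1972), pp. 379–421.

[14] D. K. Maslen, M. E. Orrison, and D. N. Rockmore, *Computing isotypic projections with the Lanczos iteration*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 784–803.

[15] J. Oettershagen, *Construction of Optimal Cubature Algorithms with Applications to Econometrics and Uncertainty Quantification*, PhD thesis, University of Bonn, 2017.

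[16] A. O'Hagan, *Bayes–Hermite quadrature*, J. Statist. Plann. Inference, 29 (1991), pp. 245–260.

[17] M. Plumlee, *Fast prediction of deterministic functions using sparse grid experimental designs*, J. Amer. Statist. Assoc., 109 (2014), pp. 1581–1591.

[18] S. Rippa, *An algorithm for selecting a good value for the parameter c in radial basis function interpolation*, Adv. Comput. Math., 11 (1999), pp. 193–210.

[19] V. Strassen, *Vermeidung von Divisionen*, J. Reine Angew. Math., 264 (1973), pp. 184–202.
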